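\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{thr}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\drop}{drop}

\title{Nearly time-optimal positional synthesis\\ from three measurements}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle
\begin{center}
Mathematics Subject Classification 2020: 93B50, 93B52, 93D40, 49N35
\end{center}

\begin{abstract}
The positional synthesis problem with a scalar control $|u|\le d$ is studied
when the control may depend only on the present value of an output. Take a
controllable linear system of any order $n\ge3$ with three linear outputs that
satisfy an explicit generic condition. Given $T_0$ and $\eps>0$, we obtain such
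a control that brings every point whose minimal time is at most $T_0$ to the
origin within $1+\eps$ times that minimal time. For the canonical system, three
of the coordinates achieve this in the whole space. Both results follow from a
theorem on controllability functions of nonlinear systems, proved under two
observability hypotheses. With two outputs, the synthesis problem is unsolvable
for a nonempty open set of linear systems of each order $n\ge3$.
\end{abstract}

\section{Introduction}

Consider a control system with an output,
\begin{equation}\label{sys}
\dot x=f(x)+u\,g(x),\quad x\in\R^n,\quad |u|\le d,\qquad y=h(x)\in\R^p,
\end{equation}
where $f,g,h$ are smooth, $f(0)=0$ and $h(0)=0$. The synthesis problem asks for
a feedback that respects the constraint and brings the trajectories to the origin
in finite time. No feedback can be faster than the minimal time $T_*(x)$, which
decreases at unit rate along optimal trajectories by Bellman's principle.

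Korobov's method \cite{K79} replaces $T_*$ by a \emph{controllability function}
$\Theta$, which is continuously differentiable for $x\ne0$. Together with a
positional control $U(x)$ it satisfies, after a change of scale, the inequality
$\dot\Theta\le-1$. If
\begin{equation}\label{bell}
\nabla\Theta(x)\cdot\bigl(f(x)+U(x)g(x)\bigr)=-1,
\end{equation}
then $\Theta(x)$ is the time of motion from $x$. Korobov and Sklyar \cite{KS}
found such a pair for linear systems. Choque-Rivero, Korobov and Skoryk
\cite{CKS} asked how far the set of pairs can be enlarged. For the canonical
system
\begin{equation}\label{can}
\dot x_1=u,\qquad \dot x_i=x_{i-1},\quad i=2,\dots,n,
\end{equation}
they obtained a family of pairs with $U=\sum a_ix_i/\Theta^i$. These controls use
the whole state. Moreover, a trace computation \cite[Lemma 2.1]{CKS} forces
$a_1=-n(n+1)/2$.

This suggests a question. How much of the state must a positional control know in
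order to realize a given time of motion under a given constraint? We look for
controls $u=k(y)$, with no observer, delay or dependence on time.

For \eqref{can} with $n\ge4$, the least number of coordinates is three. Every
time of motion found in \cite{CKS}, and the minimal time itself, is realized with
arbitrarily small relative error by a control $k(x_1,x_{n-1},x_n)$ with the same
bound $d$. No two coordinates solve the synthesis problem. For any controllable
single-input linear system of order $n\ge3$, three \emph{generic} linear outputs
give nearly minimal time on any prescribed set $\{T_*\le T_0\}$
(Theorem~\ref{T2}). These results come from Theorem~\ref{T1}, which also covers
nonlinear triangular systems. Theorem~\ref{T3} gives the obstructions.

Linear feedback $u=Ky$ stabilizes a generic linear system with $m$ inputs only if
$mp\ge n$ \cite{BA}, and it does so if $mp>n$ \cite{Wang}. It never gives arrival
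in finite time. Finite-time arrival from an output has been obtained with
time-varying dynamic feedback \cite{Cor}, with sampling and time-varying gains
\cite{AW}, and recently with artificial delays \cite{ZF}. When the whole state is
known, Ancona and Bressan \cite{AB} construct discontinuous feedbacks that reach
a small ball in nearly minimal time. Weng, Chitour and Mason \cite{WCM} derive
finite-time state feedbacks, including bounded ones, from optimal control. Here
the constraint, the exact arrival and nearly minimal time are obtained together,
from a number of measurements that does not grow with $n$.

The proof starts from a fact of sliding-mode theory \cite{Fil,Utk}: the
equivalent control on a surface depends on the velocity, which need not be
measured. We nest thin layers in the output space so that sliding along them
tests the plane of possible output velocities. A feedback can then use this plane
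as if it were measured, without enlarging the range of $u$. Repeating the step,
as in Cartan's prolongation of distributions (see \cite{MZ}), recovers the state.
The resulting functions $k$ oscillate rapidly and we do not estimate their
derivatives, so the theorems are existence results.

Section 2 contains the approximation lemmas and the facts needed for linear
systems. Section 3 contains the synthesis theorems and two examples.

\section{Preliminary results}

A \emph{motion} is a solution of \eqref{sys} with a measurable control
$|u(t)|\le d$. It \emph{obeys} a function $G$ on a set of times if $u(t)=G(x(t))$
almost everywhere on that set. We use two standard facts.

(A) A sequence of motions $x_j:[0,\tau_j]\to K$, with $K$ compact and $\tau_j$
bounded, has a subsequence converging to a motion $x:[0,\tau]\to K$. This means
that $\tau_j\to\tau$, the endpoints converge, and on compact subintervals of
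$[0,\tau)$ we have $x_j\to x$ uniformly and $u_j\to u$ weakly$^*$ in $L^\infty$.
Only continuity of $f$ and $g$ is needed. Where $u_j$ converges pointwise, its
limit equals $u$ almost everywhere.

(B) The derivative of a Lipschitz function of $t$ vanishes almost everywhere on
the zero set of that function.

Put $\mathcal D(x)=\operatorname{span}\{f(x),g(x)\}$. Fix an open set $X$ on which
the vectors $dh\,f$ and $dh\,g$ are linearly independent. Define smooth maps on
$X$ by
\[
h_0=h,\qquad \Pi_r(x)=dh_r(x)\,\mathcal D(x),\qquad h_{r+1}=(h_r,\Pi_r).
\]
Each $\Pi_r(x)$ is a two-dimensional plane. We identify it with its orthogonal
projector, so $h_r$ takes values in a Euclidean space. Our hypotheses are as
follows.

\begin{itemize}
\item[(H1)] If $x,x'\in X$ and $h_r(x)=h_r(x')$ for all $r$, then $x=x'$.
\item[(H2)] There is a closed set $E\ni0$, on which $h$ is injective and proper,
with the following property. Along every motion, for almost every $t$, either
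$x(t)\in E$, or $x(t)\in X$ and $h(x(t))\notin h(E)$.
\end{itemize}
In the applications, $E$ is the curve on which $f$ is parallel to $g$.

In the next three lemmas $K\subset X$ is compact, and motions are those of
\begin{equation}\label{aux}
\dot x=\tilde f(x)+u\,\tilde g(x),\qquad |u|\le d.
\end{equation}
Here $\tilde f$ is continuous on $K$, $\tilde g$ is smooth, and the two fields
span $\mathcal D$ on $K$. For $G,U\in C(K,[-d,d])$ put
\[
e(G,U)=\sup\Bigl|\int_0^\tau\bigl(G(x(t))-U(x(t))\bigr)\,dt\Bigr|,
\]
the supremum being over all motions $x:[0,\tau]\to K$, $\tau\le1$, that obey $G$.
Let $\mathcal K_r$ be the set of functions $k\circ h_r$ on $K$, where $k$ is
continuous and $|k|\le d$.

\begin{lem}\label{L1}
If $e(G_j,G)\to0$, then $\limsup e(G_j,U)\le e(G,U)$.
\end{lem}

\begin{proof}
Take motions $x_j$ that nearly attain $e(G_j,U)$, and apply (A) to a subsequence
realizing the upper limit. The integrals of $u_j-G(x_j)$ over all subintervals
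tend to zero, so the limit motion $x$ obeys $G$. Hence
$\int(u_j-U(x_j))\,dt\to\int(G(x)-U(x))\,dt$.
\end{proof}

\begin{lem}\label{L2}
If $U\in\mathcal K_{r+1}$, then $\inf\{e(G,U):G\in\mathcal K_r\}=0$.
\end{lem}

\begin{proof}
After an affine change of $u$, the control range is $[0,1]$. Write $H=h_r$,
$\Pi=\Pi_r$ and $v(x,u)=dH(x)(\tilde f(x)+u\tilde g(x))$. For $u\ne u'$ the
vectors $v(x,u)$ and $v(x,u')$ form a basis of $\Pi(x)$. Call a linear form
$\lambda$ \emph{transversal at $x$} if $\lambda v(x,u)\ne0$ for all $u\in[0,1]$.
This condition is open in $(\lambda,x)$. Fix $\eps>0$.

\emph{Construction.} Let $x_0\in K$ and $U(x_0)\ge\eps$. Put
\[
\gamma_0=U(x_0)-\eps,\quad \gamma=U(x_0)-\eps/2,\quad
S=\{x\in K:H(x)=H(x_0),\ U(x)\le\gamma\}.
\]
If $x\in S$, then $\Pi(x)\ne\Pi(x_0)$, because $U$ is a function of $(H,\Pi)$.
So $v(x_0,s)\notin\Pi(x)$ for some $s\in(\gamma_0,\gamma)$. Hence some form
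$\lambda$ vanishes at $v(x_0,s)$ and is transversal at $x$. After a small
perturbation that keeps these properties, and possibly a change of sign, we also
have $\lambda\,dH(x_0)\tilde g(x_0)>0$.

Since $S$ is compact, there are finitely many such forms
$\lambda_1,\dots,\lambda_m$, $m\ge0$, with at least one transversal at each point
of $S$. Put $\sigma_i=\lambda_iH$. Along motions near $x_0$,
\begin{equation}\label{sig}
\dot\sigma_i=\mu_i(x)\bigl(u-s_i(x)\bigr),
\end{equation}
where $\mu_i>0$ is smooth, $s_i$ is continuous and
$s_i(x_0)\in(\gamma_0,\gamma)$. Perturb and reorder the forms so that the numbers
$s_i(x_0)$ increase strictly.

By compactness, $H(x_0)$ has a closed neighborhood $W$ such that some $\lambda_i$
is transversal at each $x\in K$ with $H(x)\in W$ and $U(x)\le\gamma$. Take a
continuous function $0\le\chi\le1$, supported in $W$ and equal to $1$ near
$H(x_0)$. Choose constants $\gamma_i$ and a relatively open neighborhood
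$B\subset K$ of $x_0$ on which $\chi\circ H=1$, the $\mu_i$ are bounded away from
zero, and
\begin{equation}\label{order}
\gamma_0<s_1<\gamma_1<\dots<s_m<\gamma_m\le\gamma,\qquad U<\gamma_0+2\eps.
\end{equation}
Let $\psi_j:\R\to[0,1]$ be continuous, equal to $1$ within distance $1/j$ of
$\Z$, and equal to $0$ beyond distance $2/j$. To $x_0$ we attach the function
\begin{equation}\label{term}
\gamma\,\chi(H(x))\prod_{i=1}^m\psi_j\bigl(j^{2i}\sigma_i(x)\bigr).
\end{equation}
Finitely many sets $B$ cover $\{U\ge\eps\}$. Let $G_j\in\mathcal K_r$ be the
maximum of zero and the corresponding functions \eqref{term}.

Let $x$, with control $u$, be a limit of motions $x_j$ in $K$ that obey $G_j$ and
last at most unit time, with $j\to\infty$ along a subsequence. We shall prove
\begin{equation}\label{two}
U(x(t))-2\eps\le u(t)\le U(x(t))\quad\text{almost everywhere.}
\end{equation}
By (A), this gives $\limsup e(G_j,U)\le2\eps$ and proves the lemma.

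\emph{Upper bound.} Fix a time $t_0$ and one of the functions \eqref{term}. If
$\gamma<U(x(t_0))$, its value at $x_j(t)$ is at most $U(x(t))$ for $t$ near
$t_0$. If $H(x(t_0))\notin W$, it vanishes along $x_j$ near $t_0$ for large $j$.
Otherwise some $\lambda_i$ is transversal at $x(t_0)$. Then, on a fixed interval
about $t_0$, the functions $\sigma_i(x_j(t))$ are monotone for large $j$, with
speed between two positive constants. The corresponding factor in \eqref{term} is
therefore nonzero only during a time $O(1/j)$ in that interval. The number of
functions \eqref{term} does not depend on $j$, so $u\le U(x)$.

\emph{Lower bound.} For a Lipschitz function $z$ on an interval, put
$\drop z=\sup_{t'\le t}(z(t')-z(t))$. On an interval of length at most $1$,
\begin{equation}\label{drop}
\dot{\hat z}\ge\mu\dot z,\quad 0\le\mu\le M,\quad|\dot\mu|\le M
\qquad\Longrightarrow\qquad \drop\hat z\le2M\drop z.
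\end{equation}
Indeed, write $z$ as its running maximum minus $\omega$, where
$0\le\omega\le\drop z$. Then $\hat z(t)-\hat z(t')\ge-\int_{t'}^t\mu\dot\omega$,
and integration by parts gives \eqref{drop}.

Let $J$ be a compact time interval during which $x$ lies in one of the chosen sets
$B$. For large $j$, so does $x_j$. Say that a subinterval of $J$ has
\emph{level $i$} if on it $\dist(j^{2l}\sigma_l(x_j),\Z)\le1/j$ for
$1\le l\le i$. Put $z_i(t)=\int_0^t(u_j-\gamma_i)$. We claim that
\begin{equation}\label{lev}
\drop z_i=O(j^{-2i-2})\quad\text{uniformly on intervals of level }i.
\end{equation}
For $i=m$ this holds because $u_j\ge\gamma\ge\gamma_m$ on such intervals.

Assume \eqref{lev} for some $i\ge1$. By \eqref{sig} and \eqref{order},
\[
\dot\sigma_i\ge\mu_i\dot z_i,\qquad \dot z_{i-1}\ge\mu_i^{-1}\dot\sigma_i .
\]
The first inequality and \eqref{drop} give $\drop\sigma_i=O(j^{-2i-2})$ on
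intervals of level $i$. The layers $\dist(j^{2i}\sigma_i,\Z)\le1/j$ have width
$2j^{-2i-1}$ in $\sigma_i$, which is larger when $j$ is large. So on an interval
of level $i-1$ the function $\sigma_i$ cannot cross a whole layer downwards.
Hence $\drop\sigma_i\le2j^{-2i}$ there. The second inequality and \eqref{drop}
now give \eqref{lev} for $i-1$.

The interval $J$ has level $0$. In the limit, $u\ge\gamma_0>U(x)-2\eps$ on $J$.
Outside the chosen sets $B$ we have $U<\eps$ and $u\ge0$. This proves
\eqref{two}.
\end{proof}

\begin{lem}\label{L3}
Under {\rm(H1)}, $\inf\{e(G,U):G\in\mathcal K_0\}=0$ for every
$U\in C(K,[-d,d])$.
\end{lem}

\begin{proof}
Let $e_r$ be the infimum over $\mathcal K_r$. Lemmas \ref{L1} and \ref{L2} give
$e_r\le e_{r+1}$. The classes $\mathcal K_r$ increase with $r$. By (H1) and the
Stone--Weierstrass theorem, their union is uniformly dense in $C(K,[-d,d])$.
Since $e(G,U)\le\max|G-U|$, we have $e_r\to0$. Thus $e_0=0$.
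\end{proof}

The following observation helps to verify (H1). Let two linear combinations of the
outputs have independent differentials on $\mathcal D$, and let $\zeta$ be either
field of the dual frame of $\mathcal D$. Then $dh_r\,\zeta$ is the unique vector
of $\Pi_r$ on which two fixed linear forms take prescribed values. Consequently,
on the domain of the frame,
\begin{equation}\label{der}
\text{if $\phi$ is a smooth function of $h_r$, then $L_\zeta\phi$ is a smooth
function of $h_{r+1}$.}
\end{equation}
Here $L_\zeta$ is the derivative along $\zeta$.

We turn to the linear system
\begin{equation}\label{lin}
\dot x=Ax+bu,\quad |u|\le d,\qquad y=Cx,
\end{equation}
where $(A,b)$ is controllable. Let $c_0$ be the row with $c_0A^jb=0$ for
$j\le n-2$ and $c_0A^{n-1}b=1$, and put $\xi=c_0x$. The derivatives
$\xi^{(j)}=c_0A^jx$, $0\le j\le n-1$, are linear coordinates. Hence
$y=P(d/dt)\xi$ for a vector polynomial $P$ of degree at most $n-1$. Explicitly,
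\[
P(s)=\det(sI-A)\,C(sI-A)^{-1}b .
\]
The coefficient of $s^{n-1}$ is $Cb$, and linear state feedback does not change
$P$. For three outputs we impose the condition
\begin{equation}\label{gen}
\operatorname{rank}C=3,\qquad P(s)\times Cb\ne0,\qquad
\frac{P(s)\times P(0)}{s}\ne0\qquad\text{for all }s\in\mathbb C.
\end{equation}
Here $\times$ is the cross product. Both expressions are vector polynomials of
degree at most $n-2$.

\begin{lem}\label{L4}
Let $n\ge3$ and let $(A,b)$ be controllable. Condition \eqref{gen} holds for all
$C\in\R^{3\times n}$ outside a proper algebraic subset. It implies {\rm(H1)} and
{\rm(H2)} with
\[
X=\{x:CAx\times Cb\ne0\},\qquad E=\{x:\dot\xi=\dots=\xi^{(n-1)}=0\}.
\]
\end{lem}

\begin{proof}
\emph{Genericity.} The map $C\mapsto P$ is a linear isomorphism. For each of the
two vector polynomials in \eqref{gen}, take the resultant of its last two
components, with formal degree $n-2$. The first resultant is nonzero for
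$P=(s^{n-1},s^{n-2},1)$, and the second for $P=(1,s,s^{n-1})$. So both are nonzero
polynomials in $C$. Condition \eqref{gen} holds where they and a fixed
$3\times3$ minor of $C$ do not vanish.

\emph{Hypothesis} (H2). We have $P(0)\ne0$, so $C$ is injective on the line $E$.
Fix a motion and a measurable set $S$ of times. Let $\mathcal I$ be the space of
polynomials $R$ of degree at most $n-1$ such that $R(d/dt)\xi=0$ almost everywhere
on $S$. By (B), if $R\in\mathcal I$ and $\deg R\le n-2$, then $sR\in\mathcal I$.
Euclid's algorithm shows that $\mathcal I$ contains the greatest common divisor of
any of its elements.

If $S=\{t:x(t)\notin X\}$, then $\mathcal I$ contains the components of
$sP(s)\times Cb$. If $S=\{t:Cx(t)\in CE\}$, it contains those of
$P(s)\times P(0)$. In both cases the greatest common divisor is $s$, by
\eqref{gen}. So $s,\dots,s^{n-1}\in\mathcal I$, and $x(t)\in E$ almost everywhere
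on $S$.

\emph{Hypothesis} (H1). Let $x,x'\in X$ have the same values of all $h_r$. In the
row space of $C$ choose $a$ with $ab=1$, and let $\mathcal W$ be the plane of
rows $w$ in that space with $wb=0$. Put $A_1=A-baA$, so that $aA_1=0$ and
$wA_1=wA$. By controllability there is a least $m\ge1$ for which $wA_1^mb$ is not
identically zero on $\mathcal W$. Choose a basis of $\mathcal W$ with
\[
w_1A_1^mb=1,\qquad w_2A_1^mb=0,
\]
and put $\nu(z)=w_1A_1z$. Since $x\in X$, we can add a multiple of $w_2$ to $w_1$
to obtain $\nu(x)\ne0$. Then $\nu(x')\ne0$ too, because $\Pi_0(x)=\Pi_0(x')$.

On $\{\nu\ne0\}$, the frame of $\mathcal D$ dual to $(a,w_1)$ consists of $b$ and
$\zeta(z)=A_1z/\nu(z)$. Call two points \emph{twins} if the outputs and all their
iterated derivatives along $b$ and $\zeta$ agree at them. By \eqref{der}, $x$ and
$x'$ are twins. By analyticity, twins remain twins when both are moved for the
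same short time along $b$ or along $\zeta$. These flows are injective, so it
suffices to prove $x=x'$ after such moves. Controllability gives
$w_2A_1e^{tA_1}b\not\equiv0$. We may therefore assume that
$q(z)=L_\zeta(w_2z)=w_2A_1z/\nu(z)$ is nonzero at $x$.

The function $L_\zeta^m(w_2z)$ is rational in the quantities $w_iA_1^jz$,
$1\le j\le m$. By induction on $m$, its partial derivative with respect to
$w_1A_1^mz$ is $-q/\nu^m$. No other of these quantities varies along $b$, so
\[
L_bL_\zeta^m(w_2z)=-q/\nu^m .
\]
It follows that $\nu(x')=\kappa\nu(x)$ with $\kappa=\pm1$, and that the same
$\kappa$ serves for all nearby twins. Moving along $b$ and then along $\zeta$, we
obtain for small $s$ and $t$
\[
Ce^{tA_1}(x+sb)=Ce^{\kappa tA_1}(x'+sb).
\]

If $\kappa=-1$, then $Ce^{tA_1}b$ is even in $t$, so $P(s)/\det(sI-A_1)$ is odd.
Hence $P(s)\times P(-s)\equiv0$. Differentiation at $0$ gives
$P'(0)\times P(0)=0$, contrary to \eqref{gen}. Thus $\kappa=1$. A small nonzero
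multiple of $e^{tA_1}(x-x')$ is then a motion with zero output. By (H2) it lies in
$E\cap\ker C=\{0\}$, so $x=x'$.
\end{proof}

We call $(\Theta,U)$ a \emph{pair on} $Q=\{\Theta\le c\}$ if the following hold.
The function $\Theta$ is continuous on an open neighborhood of $0$, vanishes at
$0$, and is positive and $C^1$ elsewhere. The set $Q$ is compact. On
$Q\setminus\{0\}$ the function $U$ is continuous, $|U|\le d$, and \eqref{bell}
holds.

For system \eqref{can} put $\Delta=\operatorname{diag}(2,2^2,\dots,2^n)$. A pair
is \emph{homogeneous} if it is defined on $\R^n$, has these properties for every
$c$, and satisfies $\Theta(\Delta x)=2\Theta(x)$ and $U(\Delta x)=U(x)$. The pairs
of \cite[Theorem 3.1]{CKS} are homogeneous.

The last lemma supplies a state feedback to start from. It is an $L^q$ version of
the construction of Korobov and Sklyar \cite{KS}, which corresponds to $q=2$.

\begin{lem}\label{L5}
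Let $(A,b)$ be controllable and let $\eps,c>0$. There is a pair on
$\{\Theta\le c\}$ such that $\Theta(x)\le(1+\eps)T_*(x)$ whenever
$(1+\eps)T_*(x)\le c$. For system \eqref{can} there is a homogeneous pair with
$\Theta\le(1+\eps)T_*$ on $\R^n$.
\end{lem}

\begin{proof}
By scaling we may take $d=1$. For $z\in\R^n$ put $\psi_z(t)=(z,e^{-At}b)$. For
$1<q\le2$ put $\|\phi\|_q^q=\int_0^1(1-s)^{q-1}|\phi(s)|^qds$ and
\[
H(T,z)=\Bigl(\int_0^T(T-t)^{q-1}|\psi_z(t)|^qdt\Bigr)^{1/q}
=T\,\|\psi_z(T\,\cdot)\|_q .
\]
This is a strictly convex norm in $z$. For $T>0$ and $z\ne0$ it is $C^1$, and
$H_T>0$. Let $N(T,x)=\max_{z\ne0}(z,x)/H(T,z)$ be the dual norm. For $x\ne0$ the
maximizer with $H=1$ is unique, hence continuous in $(T,x)$. So $N$ is $C^1$,
and at this maximizer
\[
\nabla_xN=z,\qquad N_T=-NH_T<0,\qquad x=N\nabla_zH .
\]
Also $N\to\infty$ as $T\to0$. Define $\Theta$ by $N(\Theta,x)=1$ and
$\Theta(0)=0$. Its sublevel sets are the unit balls of the norms $N(T,\cdot)$,
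and $\nabla\Theta=z/H_T$. Differentiating the identity
\[
H(T+s,e^{A^*s}z)^q=\int_{-s}^T(T-t)^{q-1}|\psi_z(t)|^qdt
\]
at $s=0$, $T=\Theta$, gives $H_T+(z,Ax)=q^{-1}\Theta^{q-1}|(z,b)|^q$. Therefore
\eqref{bell} holds with
\[
U=-q^{-1}\,|\Theta\,(z,b)|^{q-1}\operatorname{sign}(z,b).
\]

The function $\phi(s)=\psi_z(Ts)$ solves the scalar equation
$\det(\frac d{ds}I+TA)\phi=0$. The solutions of these equations with
$0\le T\le c$ and $\int_0^1|\phi|=1$ form a compact set of analytic functions in
$C[0,1]$. On this set $\int_0^{1/(1+\eps)}|\phi|\le\kappa$ for some $\kappa<1$,
and $\|\phi\|_q\to1$ uniformly as $q\to1$. Moreover $|\phi(0)|\le M\|\phi\|_q$
with $M\ge1$ independent of $q$. Thus $|U|\le\lambda:=M^{q-1}$ on
$\{0<\Theta\le c\}$.

Take $q$ so close to $1$ that $\|\phi\|_q\ge\kappa\lambda$ on this set. If
$0<T=(1+\eps)T_*(x)\le c$, then for every $z$
\[
(z,\lambda x)\le\lambda\int_0^{T/(1+\eps)}|\psi_z|
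\le\lambda\kappa\int_0^T|\psi_z|\le H(T,z).
\]
So $\Theta(\lambda x)\le T$, and $\bigl(\Theta(\lambda x),U(\lambda x)/\lambda\bigr)$
is the required pair. For \eqref{can} the equation for $\phi$ does not depend on
$T$, so one $q$ serves for all $c$. Homogeneity follows from
$H(2T,z)=H(T,\Delta z)$.
\end{proof}

\section{Synthesis of bounded controls from the output}

Let $k:\R^p\setminus\{0\}\to[-d,d]$ be continuous. A \emph{closed-loop solution}
is a motion that obeys $k\circ h$ whenever $h(x(t))\ne0$. This notion includes all
Filippov solutions. Solutions exist from every point and can be continued while
they remain bounded \cite[\S7]{Fil}. We consider maximal solutions and do not
require uniqueness. Under (H2), the set of times with $h(x(t))=0$ and
$x(t)\ne0$ has measure zero.

\begin{thr}\label{T1}
Let system \eqref{sys} satisfy {\rm(H1)} and {\rm(H2)}. Let $(\Theta,U)$ be a pair
on $Q=\{\Theta\le c\}$, and let $0<\eps<1$. Then there is a real-analytic function
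$k:\R^p\setminus\{0\}\to(-d,d)$ with the following property. Every closed-loop
solution starting at a point $x_0$ with $(1+\eps)\Theta(x_0)\le c$ satisfies
$\Theta(x(t))\le(1+\eps)\Theta(x_0)$, reaches the origin at a time $T$ with
\begin{equation}\label{time}
(1-\eps)\Theta(x_0)\le T\le(1+\eps)\Theta(x_0),
\end{equation}
and stays there.

For system \eqref{can} with $n\ge3$, output $h=(x_1,x_{n-1},x_n)$ and a
homogeneous pair, one function $k$ serves for all $x_0\in\R^n$.

If \eqref{bell} is weakened to $\dot\Theta\le-1$, everything except the lower
bound in \eqref{time} remains true.
\end{thr}

\begin{proof}
In the canonical case $P=(s^{n-1},s,1)$ satisfies \eqref{gen}, so (H1) and (H2)
hold by Lemma~\ref{L4}. In that case we put $c=\infty$ and $Q=\R^n$.

Let $\eta=\eps/2$ and $K_i=\{x\in Q:2^{i-1}\le\Theta(x)\le2^{i+2}\}$, $i\in\Z$,
discarding empty sets. An \emph{$i$-motion} is a motion $x:[0,\tau]\to K_i$ with
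$\tau\le2^{i+1}$. Call it \emph{accurate} if
\begin{equation}\label{acc}
\bigl|\Theta(x(\tau))-\Theta(x(0))+\tau\bigr|<\eta\,2^i .
\end{equation}
If only $\dot\Theta\le-1$ is assumed, omit the absolute value here and in Step 5.
Every $i$-motion that obeys $U$ is accurate. By (A), every sequence of inaccurate
$i$-motions has an inaccurate limit. Each of Steps 1--4 uses this to argue by
contradiction.

\emph{Step 1: localization in the output space.} Consider $i$-motions that obey
$U$ whenever $|h|>\rho$, and let $\rho\to0$. Any limit obeys $U$ whenever
$h\ne0$, hence almost everywhere by (H2). So for some $\rho=\rho_i>0$ all these
motions are accurate. Put
\[
O_i=\{y:\rho_i<|y|<2\max\nolimits_{K_i}|h|\}.
\]
For $c<\infty$ the indices $i$ are bounded above, and $O_i$ shrinks to $0$ as
$i\to-\infty$. In the homogeneous case, $x(t)\mapsto\Delta x(t/2)$ maps $i$-motions
onto $(i+1)$-motions and preserves accuracy. There we take instead
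$O_i=\Delta^iO_0$, with $\Delta$ acting on the three measured coordinates. In both
cases the sets $\overline{O_i}$ are compact and form a locally finite family in
$\R^p\setminus\{0\}$.

Call a function $G$ on $Q\cap\{h\ne0\}$ \emph{$i$-good} if every $i$-motion that
obeys $G$ whenever $h\in O_i$ is accurate. Call it \emph{good} if it is $i$-good
for all $i$. We have shown that $U$ is good.

\emph{Step 2: the set $E$.} By (H2) and Tietze's theorem, there is a continuous
$k_0:\R^p\setminus\{0\}\to[-d,d]$ with $k_0\circ h=U$ on $E\cap Q\setminus\{0\}$.
Put
\[
Y_i(\delta)=\{y\in\overline{O_i}:\dist(y,h(E))\ge\delta\}.
\]
For some $\delta_i>0$, every function that lies between $U$ and $k_0\circ h$, and
equals $U$ where $h\in Y_i(\delta_i)$, is $i$-good. Indeed, as $\delta\to0$, a
limit of the corresponding motions obeys $U$ when $h\in O_i\setminus h(E)$. At
almost all times with $h\in O_i\cap h(E)$ it lies in $E$, and then the controls
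converge pointwise to $U(x(t))$. So the limit is accurate.

The set $Y=\bigcup Y_i(\delta_i)$ is closed in $\R^p\setminus\{0\}$ and misses
$h(E)$. Take a smooth, locally finite partition of unity on $\R^p\setminus\{0\}$
with compact supports, none of which meets both $Y$ and $h(E)$. Let
$\phi_1,\phi_2,\dots$ be the members whose supports meet $Y$, and let $\phi_0$ be
the sum of the others. Then
\[
G_0=\phi_0(h)\,k_0(h)+\sum_{\alpha\ge1}\phi_\alpha(h)\,U
\]
is good.

\emph{Step 3: removal of the state.} We replace $U$ in the terms
$\alpha=1,2,\dots$, one at a time, by functions $k_\alpha\circ h$ with $k_\alpha$
continuous and $|k_\alpha|\le d$. Suppose that $G_{\alpha-1}=R+\phi_\alpha(h)U$ is
good, where $R$ is the sum of the other terms. Only finitely many $O_i$ meet the
support of $\phi_\alpha$, and only these indices need attention. Let $K'$ be the
union of the corresponding $K_i$. Apply Lemma~\ref{L3} with
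\[
\tilde f=f+Rg,\qquad\tilde g=\phi_\alpha(h)g,\qquad
K^{(l)}=\{x\in K':\phi_\alpha(h(x))\ge\tfrac1l,\
\dist(x,\R^n\setminus X)\ge\tfrac1l\}.
\]
It gives a continuous $k^{(l)}$ with $|k^{(l)}|\le d$ and
$e(k^{(l)}\circ h,U)\le1/l$ on $K^{(l)}$.

Let $x$ be a limit of $i$-motions $x_l$ that obey $R+\phi_\alpha(h)k^{(l)}(h)$
whenever $h\in O_i$. Consider the times at which $h(x(t))\in O_i$. Where
$\phi_\alpha(h(x(t)))=0$, the controls converge pointwise to $G_{\alpha-1}(x(t))$.
If $\phi_\alpha(h(x(t)))>0$ and $x(t)\in X$, then on an interval about $t$ we have
$x_l\in K^{(l)}$ and $h(x_l)\in O_i$ for large $l$. On that interval
$k^{(l)}(h(x_l))\to U(x)$ weakly$^*$. The remaining times form a null set by (H2).

Thus $x$ obeys $G_{\alpha-1}$ whenever $h\in O_i$, and so it is accurate. Hence
$k_\alpha=k^{(l)}$, with $l$ large, gives a good function $G_\alpha$. Now put
\[
\bar k=\sum_{\alpha\ge0}\phi_\alpha k_\alpha .
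\]
This function is continuous on $\R^p\setminus\{0\}$, and $|\bar k|\le d$. For each
$i$ we have $\bar k\circ h=G_\alpha$ on $Q\cap h^{-1}(O_i)$ when $\alpha$ is
large. So $\bar k\circ h$ is good.

\emph{Step 4: smoothing.} For each $i$ there is $\eps_i>0$ such that $k\circ h$ is
$i$-good whenever $|k-\bar k|\le\eps_i$ on $O_i$. Choose a continuous function
$\beta:\R^p\setminus\{0\}\to(0,1)$ with $2d\beta\le\eps_i$ on $O_i$. By Whitney's
theorem \cite{Wh}, a continuous function on an open set can be approximated by a
real-analytic one within any positive continuous tolerance. Take an analytic $k$
with $|k-(1-\beta)\bar k|<d\beta$. Then $|k|<d$ and $k\circ h$ is good.

\emph{Step 5: the time of motion.} Let $\theta=\Theta(x_0)\in[2^i,2^{i+1})$ and
$(1+\eps)\theta\le c$. While a closed-loop solution stays in $K_i$ and
$t\le\theta$, \eqref{acc} gives
\[
|\Theta(x(t))-\theta+t|<\eta\theta .
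\]
In particular $\Theta(x(t))<(1+\eta)\theta<\min(c,2^{i+2})$. Since $\eta<1/2$, the
solution reaches the level $\theta/2$ without leaving $K_i$, at a time $\tau$ with
$|\tau-\theta/2|<\eta\theta$. Repeat this with $\theta/2,\theta/4,\dots$ and add
the times. This gives \eqref{time} and the bound on $\Theta(x(t))$ up to arrival.
A solution leaving the origin would pass through arbitrarily small positive values
of $\Theta$ on its way to a fixed larger value. The same bound excludes this.
\end{proof}

\begin{thr}\label{T2}
Let $(A,b)$ be controllable, let $n\ge3$, and let $C\in\R^{3\times n}$ satisfy the
generic condition \eqref{gen}. For all $T_0,\eps>0$ there is a real-analytic
function $k:\R^3\setminus\{0\}\to(-d,d)$ with the following property. Under the
control $u=k(Cx)$ the origin of \eqref{lin} is Lyapunov stable, and every solution
with $T_*(x_0)\le T_0$ reaches it in time at most
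\[
(1+\eps)\,T_*(x_0).
\]
For system \eqref{can} there is such a control $k(x_1,x_{n-1},x_n)$ that serves
for all $x_0\in\R^n$.
\end{thr}

\begin{proof}
Choose $0<\eps'<1$ with $(1+\eps')^2\le1+\eps$. Take the pair of Lemma~\ref{L5}
for $\eps'$ and $c=(1+\eps')^2T_0$. By Lemma~\ref{L4}, Theorem~\ref{T1} applies
with $\eps'$ and gives the claim. For \eqref{can}, use the homogeneous pair.
\end{proof}

Say that a continuous $k:\R^p\setminus\{0\}\to[-d,d]$ \emph{solves the local
synthesis problem} if the origin is Lyapunov stable and all closed-loop solutions
from some neighborhood reach it within a common finite time. Part (i) below is the
counterpart of the trace computation in \cite{CKS}. Part (ii) uses Krasnosel'skii's
degree argument \cite{KZ}. The sign counting in (iii) is of the kind used for
cyclic feedback systems \cite{MS}.

\begin{thr}\label{T3}
The local synthesis problem has no solution $u=k(Cx)$ in the following cases:
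\begin{itemize}
\item[\rm(i)] for system \eqref{lin}, with any number of outputs, if $Cb=0$;
\item[\rm(ii)] for each $n\ge3$, for a nonempty open set of systems \eqref{lin}
with two outputs;
\item[\rm(iii)] for system \eqref{can} with $n\ge4$, if the output consists of two
coordinates.
\end{itemize}
\end{thr}

\begin{proof}
Suppose $k$ is a solution, with arrival by time $T$ from a closed ball $B$ about
$0$. Take smooth functions $k_j$ on $\R^p$, with $|k_j|\le d$, that converge to
$k$ locally uniformly off $0$. Let $\Phi_j^t$ be the flow of $Ax+bk_j(Cx)$. Limits
of its trajectories are closed-loop solutions, so
\begin{equation}\label{flow}
\Phi_j^t(x)\to0\quad\text{uniformly for }x\in B,\ T\le t\le2T.
\end{equation}

(i) If $Cb=0$, then $\Phi_j^T$ multiplies volumes by $e^{T\operatorname{tr}A}$.
This contradicts \eqref{flow}.

(ii) Consider the systems with outputs $a,w$ given by
\[
\dot a=u+\alpha a+\beta w+\sum_{i=1}^{n-2}\ell_iz_i,\qquad
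\dot z_i=\lambda_iz_i+a\quad(0\le i\le n-2),\qquad w=\sum_{i=0}^{n-2}\omega_iz_i .
\]
Here $\alpha,\beta\in\R$ and $\ell_i,\omega_i>0$. Further, $\lambda_0=0<\lambda_1$,
and the other $\lambda_i$ are negative and distinct. Every nearby system has the
same form after linear changes of state and output. To see this, choose the outputs
so that $ab=1$, $wb=0$, and $a$ vanishes on the line $\{x:Ax\in\R b\}$. Then
diagonalize the equations modulo $b$. Their matrix has simple real eigenvalues,
and one of them is zero because of that line.

Put $\hat k=k+\alpha a+\beta w$. There are no rest points near the origin other
than the origin, so $\hat k(0,w)\ne0$ for small $w\ne0$. If $\hat k(0,w)>0$ for
small $w>0$, then small solutions starting in the open positive orthant stay in
it and never arrive. The negative orthant is treated in the same way. Hence
$w\hat k(0,w)<0$ for small $w\ne0$. Shrink $B$ so that this inequality holds
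where $\partial B$ meets the $z_0$-axis.

For large $j$, \eqref{flow} excludes rest points on $\partial B$, and also points
of $\partial B$ with period at most $T$. The maps $(\Phi_j^t(x)-x)/t$, $0<t\le T$,
therefore show that the field $Ax+bk_j(Cx)$ has degree $(-1)^n$ on $\partial B$.

For any control the field can vanish only on the $z_0$-axis. So on $\partial B$ it
is linearly homotopic to the field with $\hat k=-w$. The matrix $M$ of that linear
field satisfies $\det(-M)=\omega_0\prod_{i\ge1}(-\lambda_i)<0$. Its degree is
$(-1)^{n+1}$, a contradiction.

(iii) By (i), one of the coordinates is $x_1$. The other is $x_n$, since otherwise
the closed loop is invariant under translations of $x_n$. Thus
$\xi^{(n)}=k(\xi^{(n-1)},\xi)$ with $\xi=x_n$. The orthant argument of (ii) gives
$\xi k(0,\xi)<0$ for small $\xi\ne0$.

Take a small solution with $\xi(t_0)=0$ and $\xi^{(i)}(t_0)>0$ for
$1\le i\le n-2$. Let $t_1$ be the next zero of $\xi$. On $(t_0,t_1)$ the function
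$\xi^{(n-1)}$ decreases through each of its zeros. So it is first positive and
then negative, with either part possibly empty. By integration, the same holds for
all lower derivatives. Since $\xi$ returns to zero, each of
$\dot\xi,\dots,\xi^{(n-1)}$ must in turn have a nonempty negative part. Hence
$\xi^{(i)}(t_1)<0$ for $1\le i\le n-2$.

Let $t_*$ be the maximum point of $\xi$ on $[t_0,t_1]$. As $n\ge4$, the function
$\ddot\xi$ first increases and then decreases, and
$\ddot\xi(t_0)>0\ge\ddot\xi(t_*)$. Therefore
\[
\bigl(\ddot\xi(t)-\ddot\xi(t_*)\bigr)\dot\xi(t)\ge0\quad\text{on }[t_0,t_1].
\]
Integration gives $|\dot\xi(t_1)|\ge|\dot\xi(t_0)|$. Repeating the argument with
signs reversed, we obtain times $t_0<t_1<\cdots$ at which $\dot\xi$ alternates in
sign and does not decrease in modulus. By continuity of $\dot\xi$ these times tend
to infinity. The solution therefore never comes to rest, a contradiction.
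\end{proof}

\noindent\textbf{Example 1.} Take $N\ge2$ masses on a line, joined consecutively by
linear springs, with a force $|u|\le d$ acting on the first mass. Measure the
velocity of the first mass and the velocity and position of the last one. The
position of the last mass is a multiple of $\xi$. After scaling the outputs,
$P=(P_0(s),s,1)$ with $P_0$ monic of degree $2N-1$. Then $P\times Cb=(0,1,-s)$, and
the first component of $P(s)\times P(0)$ is $s$. So \eqref{gen} holds for all
positive masses and stiffnesses. By Theorem~\ref{T2}, a fixed function of these
three readings brings the whole chain to rest in nearly minimal time from any
prescribed set $\{T_*\le T_0\}$.

\medskip
\noindent\textbf{Example 2.} Consider a smooth system of Korobov's triangular class
\cite{K73},
\[
\dot x_1=f_1(x)+g_1(x)u,\qquad
\dot x_i=f_i(x_{i-1},\dots,x_n),\quad i=2,\dots,n,
\]
with $n\ge3$, $f(0)=0$, $g_1$ nowhere zero, and
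$|\partial f_i/\partial x_{i-1}|\ge\mathrm{const}>0$. Put
\[
h=(x_1,x_{n-1},x_n),\qquad X=\{f_n\ne0\},\qquad E=\{f_2=\dots=f_n=0\}.
\]
The set $E$ is a graph over the $x_n$-axis, and $f_n$ is a function of $h$. By
repeated use of (B), a motion lies in $E$ at almost all times at which $f_n=0$.
This gives (H2).

Let $\zeta\in\mathcal D$ satisfy $L_\zeta x_1=0$ and $L_\zeta x_n=1$. Then
$f_i=f_nL_\zeta x_i$ for $i\ge2$. By \eqref{der} and the implicit function theorem,
$x_{n-2},\dots,x_2$ are successively smooth functions of $h_1,h_2,\dots$. This
gives (H1). Thus Theorem~\ref{T1} applies to every pair $(\Theta,U)$ of such a
system, with a control that depends only on $x_1,x_{n-1},x_n$.

\end{document}
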